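# Optimal Matchmaking without Exact Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn an optimal matching of $N$ players from noisy games when every round is a perfect matching. A pair costs 1 if its skill gap exceeds a known threshold. The regret bound of El Ferchichi, Lerasle and Perchet (2024) blows up whenever one gap between consecutive players is near zero or just above the threshold. We prove a bound that is never larger, for the same ranking subroutine, and in which a small quantity matters only if a second one occurs next to it. For random gaps, this lowers the bound from order $N^2$ to order $N$, up to logarithms. We also show that the coefficient of $\log(1/\delta)$ is zero when a costless matching exists. In general it is governed by the even components lying between odd components of the graph of costless pairs. A lower bound for every gap sequence matches this coefficient up to constants and an additive term linear in $N$.

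## 1. Introduction

**Background and motivation:** A game platform learns about its players only through the games it schedules, and every unbalanced game has a price. El Ferchichi et al. (2024) formalized this problem. Their algorithm ranks the players exactly, then decides which consecutive players are close enough to be paired. Both steps can spend most of their regret on questions that do not affect the optimal cost, or that could be answered while playing optimally. We show how to avoid this.

**Model and notations:** The number $N$ of players is even. In the analysis they are named $1,\dots,N$ from strongest to weakest; the algorithm does not know this order. Player $a$ beats $b$ with probability $1/2+\varepsilon(a,b)$, independently across games. Here $\varepsilon$ is antisymmetric and $\varepsilon(a,b)\ge0$ for $a<b$, so equal skills are allowed.

**Assumption 1.1 (Strong Stochastic Transitivity, SST).** If $a<b<c$, then $\varepsilon(a,c)\ge\max\{\varepsilon(a,b),\varepsilon(b,c)\}$.

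**Assumption 1.2 (Stochastic Triangle Inequality, STI).** If $a<b<c$, then $\varepsilon(a,c)\le\varepsilon(a,b)+\varepsilon(b,c)$.

For three players in any order, these give
$$\varepsilon(a,c)_+\le\varepsilon(a,b)_++\varepsilon(b,c)_+ .\tag{1}$$
Indeed, when $a<c$, use STI if $b$ lies between them and SST otherwise. In particular, the *distance* $d=|\varepsilon|$ satisfies the triangle inequality. *Gap* $i\in[N-1]$ has width $\Delta_i=d(i,i+1)$. We set $\Delta_0=\Delta_N=1$.

**Matching cost:** Fix a known threshold $\tau\in(0,1/2)$, written $\varepsilon^*$ by El Ferchichi et al. A pair is *good* if its distance is at most $\tau$, and *costly* otherwise. The cost $C_M$ of a perfect matching $M$ is its number of costly pairs. Let $C^*=\min_MC_M$ and $\nu=N/2-C^*$.

Gap $i$ has *margin* $m_i=|\Delta_i-\tau|$, and is a *cut* if $\Delta_i>\tau$. The cuts divide the players into intervals called *components*, which are odd or even according to their size. By SST, all pairs across components are costly. Pairing consecutive players then shows that
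$$\nu=\sum_{K\text{ component}}\lfloor|K|/2\rfloor,\qquad 2C^*=\#\{\text{odd components}\}.$$
A *run* $\rho$ is the set of cuts between two successive odd components, and $m_\rho=\max_{i\in\rho}m_i$. Thus $|\rho|\ge2$ exactly when an even component lies between the two.

**Problem statement and objectives:** An algorithm plays perfect matchings $M_1,\dots,M_T$, stops, and returns a matching. Its regret is $R=\sum_{t\le T}(C_{M_t}-C^*)$. It is *$\delta$-sound* if, on every instance, it returns a non-optimal matching with probability at most $\delta$. It need not return the ranking. Write
$$\varphi_\beta(z)=\frac1{z^2}\log\Big(\frac N\beta\log\frac ez\Big).$$
Let $\kappa\ge1$ be any factor for which $(\eta,\beta)$-PAC ranking can be done in $O(\kappa\eta^{-2}\log(N/\beta))$ rounds (Section 2.1). One can take $\kappa=O(\log^3N)$. Theorem 3.4 of El Ferchichi et al. bounds the regret by
$$O\Big(\kappa\sum_i\varphi_\delta(\Delta_i)+\sum_{i\text{ cut}}\varphi_\delta(m_i)\Big).\tag{2}$$
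Their display omits $\kappa$. It is derived from their Theorem 2.7, which carries the factor $\log^3N$, and their text acknowledges this factor. Our comparisons hold for every value of $\kappa$.

**Main results:** Let $I$ be the set of cuts that border an even component. For $i\in I$, let $J_i$ be the set of gaps, other than $i$, inside or on the boundary of the two components adjacent to $i$. Define
$$h_i=\max\big\{m_i,\min(\Delta_{i-1},\Delta_{i+1})\big\},\qquad f_i=\max\Big\{m_i,\min_{j\in J_i}m_j\Big\},$$
$$H_\beta=\kappa\Big(\nu\varphi_\beta(\tau)+\sum_{i=1}^{N-1}\varphi_\beta(h_i)\Big)+\sum_{i\in I}\varphi_\beta(f_i).$$

Our first contribution is a $\delta$-sound algorithm with regret $O(H_\delta)$ with probability $1-\delta$. This improves both sums in (2). A narrow gap is charged only if an adjacent gap is near the threshold. A cut with a small margin is charged only if a nearby gap also has a small margin.

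The second contribution separates the error probability $\delta$ from the probability $\alpha\ge\delta$ that the regret bound fails. The regret becomes
$$O\Big(H_\alpha+\mathbb 1\{C^*>0\}\,\nu\varphi_\delta(\tau)+\sum_{\rho:|\rho|\ge2}\varphi_\delta(m_\rho)\Big).\tag{3}$$
When $C^*=0$, this does not depend on $\delta$.

The third contribution is a pair of lower bounds. For $\tau\le1/4$ and every prescribed gap sequence, the coefficient of $\log(1/\delta)$ in (3) is minimax optimal up to constants and an additive $\nu/\tau^2$. Moreover, there are instances with $C^*=0$ on which $H_\alpha$ is necessary up to logarithms.

### 1.1. Related works

**Active ranking and matchmaking.** Sequential PAC ranking under SST and STI is studied by Falahatgar et al. (2017), where a form of (1) appears. Exact ranking is studied by Ren et al. (2019). To our knowledge, (2) is the best previous regret bound for our problem.

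We borrow from El Ferchichi et al. their PAC ranking routine and the optimistic play of undecided gaps. Their Appendix D shows that an approximate ranking suffices when all gaps are well below $\tau$; we need no such condition. They state that (2) is tight, up to logarithms, for any prescribed gaps. Corollary 3.6 shows that this fails for typical gap sequences. In their four-player lower-bound examples, small quantities do occur side by side.

**Bandits.** Sentenac et al. (2021) study matching bandits with rank-one rewards. Regret up to identification is considered for unstructured bandits by Degenne et al. (2018) and Yang et al. (2024). A known threshold can make regret bounded (Bubeck et al., 2013; Feng et al., 2024), and our case $C^*=0$ is an analogue. Searching at low confidence and verifying at high confidence is the framework of Karnin (2016). Our certificate is the easy direction of the Tutte–Berge formula. The new work lies in scheduling most of the search and verification inside optimal or nearly optimal matchings.

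### 1.2. Organization of the paper

Section 2 refines a coarse ranking only around gaps near the threshold. Section 3 schedules these comparisons, bounds the regret, and states the main theorem and the lower bounds. The remaining proofs are in Appendix A.

## 2. Ranking

### 2.1. PAC ranking

A list $\pi$ of a set of players is *$\eta$-correct* if $\varepsilon(\pi(k),\pi(j))\le\eta$ for all $j<k$.

**Lemma 2.1.** *Let $\pi$ be $\eta$-correct and let $\sigma$ be the true order of the same set. Then $d(\pi(j),\sigma(j))\le\eta$ for all $j$. If $d(\sigma(j),\sigma(j+1))>\eta$, the first $j$ entries of $\pi$ and $\sigma$ form the same set.*

*Proof.* If $\pi(j)<\sigma(j)$, some $y\ge\sigma(j)$ precedes $\pi(j)$ in $\pi$. Hence $d(\pi(j),\sigma(j))\le d(\pi(j),y)\le\eta$. The other case is symmetric. For the second claim, every pair across that gap is at distance more than $\eta$, so none is inverted. □

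The routine RANK takes at most $N$ players and plays disjoint pairs of them for $O(\kappa\eta^{-2}\log(N/\beta))$ rounds. It returns an $\eta$-correct list with probability at least $1-\beta$.

**Lemma 2.2 (El Ferchichi et al., 2024, Lemma 2.2).** *RANK exists with $\kappa=O(\log^3N)$.*

*Proof.* We recall the argument, which also covers equal skills. Use a sorting network of depth $D=O(\log N)$ (Ajtai et al., 1983). Decide each comparator by a majority of $O((D/\eta)^2\log(ND/\beta))$ games. With probability $1-\beta$, errors occur only between players within $\eta/(2D)$ of each other.

By SST, moving both inputs of an exact comparator by at most $z$ moves each output by at most $z$. So each layer increases the largest deviation from the exact execution by at most $\eta/(2D)$. The final deviation is at most $\eta/2$, and (1) concludes. □

To *measure* a distance at accuracy $\eta$, we play the pair $O(\eta^{-2}\log(1/\beta))$ times. The error exceeds $\eta$ with probability at most $\beta$.

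We work in phases $s=0,1,\dots$, with $\eta_s=2^{-s}\tau/100$. Each phase makes at most $3N$ *calls* (rankings or measurements). In phase $s$, each is given failure probability $\alpha/(24N(s+1)^2)$. So no call ever fails, with probability at least $1-\alpha/4$. The claims in the rest of this section hold on that event.

### 2.2. Construction of blocks and windows

The algorithm maintains a list $\pi$ of all players. The *list pair* at gap $i$ is $(\pi(i),\pi(i+1))$.

Phase 0 computes an $\eta_0$-correct list and measures every list pair at accuracy $\eta_0$. The measurement at gap $i$ is within $3\eta_0$ of $\Delta_i$. Call the gap *wide* if this measurement exceeds $\tau/2$. Every cut is wide.

Wide gaps divide the positions into *blocks*. By Lemma 2.1, the block $[l,l']$ holds exactly the players $l,\dots,l'$.

The *windows* of a block $[l,l']$ are found as follows. Position $j$ is *near* if a measurement of $d(\pi(l),\pi(j))$ at accuracy $\eta_0$ is at most $2\eta_0$. By convention, $l$ is near and $l'+1$ is not. Bisection finds a near $j$ such that $j+1$ is not near; this needs no monotonicity. The left window is $[l,j]$. The right window is defined symmetrically. If they intersect, they are merged into one window. After phase 0, the list changes only by permutations inside windows.

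**Lemma 2.3.** *The left window holds player $l$ and the right window holds player $l'$. Any two players in a window form a good pair. At all times,*
$$d(\pi(j),j)\le11\eta_0\quad\text{for all }j,\tag{4}$$
*and the list pair at every non-wide gap is at distance at most $3\tau/4$.*

*Proof.* Suppose player $l$ initially has position $k$. The players in positions $l,\dots,k$ are within $\eta_0$ of $l$ and are not stronger than $l$. By SST, they are within $\eta_0$ of each other. So none of these positions is declared not near, and $j\ge k$.

Nearness of $j$ gives $d(\pi(l),\pi(j))\le3\eta_0$, hence $d(l,j)\le5\eta_0$. The right window is symmetric. Thus any window $[j_1,j_2]$, merged or not, has $d(j_1,j_2)\le10\eta_0$. With Lemma 2.1, this gives (4) and shows that its players are within $12\eta_0$ of each other.

A non-wide gap has width at most $\tau/2+3\eta_0$. By (4), its list pair is at distance at most $\tau/2+25\eta_0=3\tau/4$. □

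### 2.3. Refining the ends of the blocks

Each gap is *accepted*, *rejected*, *active* or *pinned*. After phase 0, the wide gaps are active and the others are accepted. While some gap is active, phase $s\ge1$ does the following.

1. Find the windows of each block that has at most $16^s$ positions and has no windows yet. An active gap is *ready* if both adjacent blocks have windows.
2. Apply RANK at precision $\eta_s$ to each window adjacent to a ready gap.
3. For each ready gap $i$, measure its list pair at accuracy $\eta_s$, obtaining $D_i$. In each of the two adjacent windows, also measure the two players nearest to gap $i$ in the list. That side is *isolated* if the result exceeds $4\eta_s$, or if the window is a singleton.
4. Accept a ready gap $i$ if $D_i\le\tau-6\eta_s$, and reject it if $D_i\ge\tau+23\eta_s$. Otherwise, pin it if both sides are isolated.

Different blocks and windows are processed in parallel. Step 1 needs $O(s)$ successive measurements at accuracy $\eta_0$. Step 3 needs two batches, one for each parity. So phase $s$, including phase 0, lasts at most
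$$\ell_s=O\big(\kappa\eta_s^{-2}\log(N(s+1)/\alpha)\big)$$
rounds.

**Lemma 2.4.** *Let $i$ be ready in phase $s$.*

*(a) If $i$ is accepted, it is not a cut, and its list pair stays at distance at most $\tau-\eta_s$.*

*(b) If $i$ is rejected, it is a cut with $m_i\ge20\eta_s$. The players $\pi(i),\pi(i+1)$ stay within $m_i/20$ of $i,i+1$, respectively.*

*(c) If $i$ is pinned, its list pair is $(i,i+1)$ from then on.*

*(d) If $i$ remains active, then $h_i\le26\eta_s$.*

*Proof.* Player $i$ is the weakest in the window to the left of the gap, and $i+1$ is the strongest in the window to its right. By Lemma 2.1, $\pi(i)$ and $\pi(i+1)$ are within $\eta_s$ of them after step 2. This persists, because later rankings are finer. Hence $|D_i-\Delta_i|\le3\eta_s$, and (a) and (b) follow.

If the left window is not a singleton, let $g\ge\Delta_{i-1}$ be the distance between its two weakest players. The measurement in step 3 is within $3\eta_s$ of $g$. If this side is isolated, then $g>\eta_s$, so this ranking and all later ones put $i$ last. Conversely, the side is isolated whenever $\Delta_{i-1}>7\eta_s$. The right side is symmetric. This proves (c).

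Finally, a gap that remains active has $m_i\le26\eta_s$ and $\min(\Delta_{i-1},\Delta_{i+1})\le7\eta_s$. □

## 3. Gap estimation and regret

We use confidence intervals of iterated-logarithm type (Jamieson et al., 2014). A *record* collects designated games of an ordered pair $(a,b)$. After $2^k$ games, $k\ge0$, it updates its empirical estimate $\hat\varepsilon$ of $\varepsilon(a,b)$ and its radius
$$w_\beta=\sqrt{2^{-k-1}\log\big(64N(k+1)^2/\beta\big)}.$$
The record is *$\beta$-valid* if $|\hat\varepsilon-\varepsilon(a,b)|\le w_\beta$ at every update. By Hoeffding's inequality, this fails with probability at most $\beta/(16N)$.

Let $n_\beta(z)$ be the number of games needed to reach $w_\beta\le z/20$. It is nonincreasing in $z$ and $\beta$, and $n_\beta(z)=O(\varphi_\beta(z))$.

### 3.1. Searching for an optimal matching

The algorithm SEARCH$(\alpha)$ runs the phases of Section 2. In phase 0, idle players are paired arbitrarily. Afterwards, rounds are scheduled as follows.

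**Background matching.** Rejected gaps divide the positions into *segments*. An even segment has one pairing into consecutive positions. An odd segment has two that we consider, leaving out its first or its last position. A segment is *settled* if one of its pairings uses only accepted gaps, and then that pairing is chosen. An unsettled odd segment leaves out its first position in odd rounds and its last in even rounds. Left-out positions are called *holes*.

**Exploration.** The games required by the current phase override the background pairs they touch. A window being ranked plays the pairs requested by RANK, completed to a maximum matching inside the window. All players left without a partner are paired arbitrarily.

**Pinned gaps.** Each pinned gap has a record of the background games actually played there. It is accepted when $\hat\varepsilon\le\tau-2w_\alpha$ and rejected when $\hat\varepsilon\ge\tau+2w_\alpha$.

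**Stopping.** Once no gap is active, the background alone is played until all segments are settled. SEARCH returns $\pi$ and the background matching $\hat M$, with its holes paired arbitrarily. It also returns $\lambda$, the minimum of the last $\eta_s$ used and the radii at which pinned gaps were decided.

Let $\mathcal E$ be the event that no call fails and all these records are $\alpha$-valid. Then $\mathbb P(\mathcal E)\ge1-\alpha/2$. On $\mathcal E$, a pinned gap $i$ is never decided wrongly. It is decided within $n_\alpha(m_i)$ games, and $m_i\ge w_\alpha$ at that moment.

Call an instance *generic* if no pair is at distance exactly $\tau$.

**Lemma 3.1.** *On a generic instance, SEARCH stops almost surely. On any instance, if $\mathcal E$ holds and SEARCH stops, then:*

*(a) $\hat M$ is optimal, uses no cut as a list pair, and has exactly one hole in each odd component and none elsewhere.*

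*(b) The list pair at every non-cut is good. Those used by $\hat M$ are at distance at most $\tau-\lambda$.*

*(c) For each cut $i$, the first $i$ positions hold the players $1,\dots,i$, and $\pi(i),\pi(i+1)$ are within $m_i/20$ of $i,i+1$.*

*(d) Every run has $m_\rho\ge\lambda$.*

Here and below, the arbitrary pairs between holes are not counted as list pairs of $\hat M$.

*Proof.* By Borel–Cantelli, almost surely only finitely many calls fail. Suppose gap $i$ stayed active forever. Then $D_i$ would converge to the distance between two fixed players, the extreme members of its adjacent windows. This distance is not $\tau$, so the gap would be decided, a contradiction. After the last phase the list is fixed, and every round feeds some pinned record. By the law of large numbers, each record is decided after finitely many games.

On $\mathcal E$, rejected gaps are cuts, so every odd segment contains an odd component. Accepted gaps are not cuts, so every odd component contains a hole of $\hat M$. There is one hole per odd segment. Hence holes and odd components are in bijection. Lemmas 2.3 and 2.4 and the rule for pinned gaps now give (a), (b) and (c). Two successive holes lie in different segments, so a rejected gap separates them. Its margin is at least $\lambda$, which gives (d). □

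**Lemma 3.2.** *On a generic instance and on $\mathcal E$, the regret of SEARCH$(\alpha)$ is $O(H_\alpha)$.*

*Proof.* Every round has regret at most $\nu$. So phases 0 and 1 contribute $O(\kappa\nu\varphi_\alpha(\tau))$. Consider the later rounds, and let $a_t$ be the number of active gaps in round $t$.

*Step 1: active gaps.* Suppose $i$ is active in phase $s+1$, with $s\ge1$. By Lemma 2.4, either $h_i\le26\eta_s$, or $i$ borders a block with more than $16^s$ positions.

The lengths of the phases of the first kind sum to $O(\kappa\varphi_\alpha(h_i))$. For a block of size $n>16$, the lengths of the phases of the second kind sum to
$$O\big(\kappa\sqrt n\,\tau^{-2}\log(N\log n/\alpha)\big)=O(\kappa n\varphi_\alpha(\tau)).$$
Such a block contains $\lfloor n/2\rfloor$ disjoint good pairs, so these sizes sum to at most $3\nu$. Therefore
$$\sum_ta_t=O\Big(\kappa\nu\varphi_\alpha(\tau)+\kappa\sum_i\varphi_\alpha(h_i)\Big).\tag{5}$$

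*Step 2: one round.* View components as intervals of positions. Each lies in one segment. The background has $\lfloor|K|/2\rfloor$ list pairs inside a component $K$, unless $K$ is even and is paired with the wrong parity. In that case it has one fewer, and we call $K$ *misaligned*. If $Y_t$ components are misaligned, the background has $\nu-Y_t$ list pairs inside components. All are good, except possibly $a_t$ of them at active gaps.

A round of exploration involves either at most $3a_t$ measured pairs or at most $2a_t$ ranked windows. A measured pair displaces at most two background pairs. A window of size $n$ displaces at most $\lfloor n/2\rfloor+1$, and supplies $\lfloor n/2\rfloor$ good pairs by Lemma 2.3. Thus ranking a window loses at most one good pair per round, whatever its size. Altogether,
$$C_{M_t}-C^*\le Y_t+7a_t.\tag{6}$$

If $K$ is misaligned, either the background uses both its boundary cuts, or it uses one and the other end of $K$ is a hole. We count the two cases separately.

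*Step 3: both boundary cuts $i,i'$ are used.* No cut lies inside a window. So in round $t$ at most $7a_t$ used cuts are active or displaced. These account for at most $14a_t$ misaligned components.

In every other occurrence, both $i$ and $i'$ are pinned and both records receive a game. This happens at most $n_\alpha(\max\{m_i,m_{i'}\})$ times before one of them is rejected. Since $i'\in J_i$, this is at most $n_\alpha(f_i)$.

*Step 4: one end of $K$ is a hole.* By symmetry, let the last position of $K$ be the hole and let $i$ be its left boundary. A segment contains at most one such component. So segments containing an active gap contribute at most $a_t$ to $Y_t$.

Now count the occurrences in which the segment of $K$ has no active gap. No exploration touches this segment, then or later. Each occurrence gives a game to $i$, so there are at most $n_\alpha(m_i)$ of them.

Consider an occurrence in round $t$ that is not the last. The segment is odd and unsettled, and all its gaps with the parity of $i$ are played. In round $t+1$, the segment may have shrunk, but it still contains gap $i$ and ends with $K$. It is then paired starting from its right end:

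- if it is even, this is its only pairing;
- if it is odd and settled, its pairing must avoid the cut $i$;
- if it is odd and unsettled, this follows from the alternation.

So all its gaps of the other parity are played in round $t+1$. Every undecided gap of $J_i$ belongs to this segment, because no cut lies strictly between it and $i$. Hence each receives a game in one of these two rounds.

Let $m'=\min_{j\in J_i}m_j$. After $n_\alpha(m')$ such pairs of rounds, which are disjoint, all gaps of $J_i$ are decided. Unless $i$ has been rejected, its segment then consists of the two components adjacent to $i$, and all its other gaps are accepted. The pairing from the right end avoids $i$, so the segment is settled and $K$ is never misaligned again. The number of occurrences is therefore at most
$$\min\{n_\alpha(m_i),n_\alpha(m')\}=n_\alpha(f_i).$$

Each cut borders two components. Steps 3 and 4 give $\sum_tY_t=O\big(\sum_ta_t+\sum_{i\in I}n_\alpha(f_i)\big)$. Combine this with (5) and (6). □

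### 3.2. Certifying the matching

The algorithm CERTIFY checks the output of SEARCH$(\alpha)$ at confidence $\delta\le\alpha$.

Let $u_1<\dots<u_{2c}$ be the holes of $\hat M$. The positions between two successive holes are paired consecutively. For $k<2c$, define the set of gaps
$$\Gamma_k=\{u_k,u_k+2,\dots,u_{k+1}-1\}.$$
The *flipped matching* $F_k$ uses the list pairs of $\Gamma_k$ on positions $u_k,\dots,u_{k+1}$. It keeps the list pairs of $\hat M$ elsewhere and pairs the remaining holes arbitrarily.

To *insert* a pair $\{x,y\}$ in a matching, replace $\{x,x'\},\{y,y'\}$ by $\{x,y\},\{x',y'\}$; do nothing if the pair is already present. This adds at most 2 to the cost. It adds nothing if $\{x,y\}$ is good and one of the removed pairs is costly.

A record is *$\beta$-exposed* once $\hat\varepsilon-\tau\ge3w_\beta$. Each test below uses fresh records. The steps are carried out one at a time.

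1. Play $\hat M$ until each of its list pairs has satisfied $|\hat\varepsilon|+w_\delta\le\tau$.
2. For each $k$, play $F_k$, with one record per gap of $\Gamma_k$, until one is $\alpha$-exposed. Call that gap $i_k$. The gaps $i_k$ divide the list into groups $Q_1,\dots,Q_{2c}$. Each group consists of one hole and whole list pairs of $\hat M$, so it has odd size.
3. For each $k$, let $a=\pi(i_k)$ and $b=\pi(i_k+1)$.
   - *Central test:* play $(a,b)$ until it is $\delta$-exposed. Set $\mu=(\hat\varepsilon-w_\delta-\tau)/2>0$.
   - *Side tests:* play each $(a,x)$ with $x\in Q_k\setminus\{a\}$, and each $(y,b)$ with $y\in Q_{k+1}\setminus\{b\}$, until $\hat\varepsilon+w_\delta<\mu$.

If $c=0$, only step 1 is performed. CERTIFY *aborts* if any of these waits is unfinished after its records have received $n_\delta(\lambda/4)$ games. Otherwise it *approves* $\hat M$.

It remains to say in which matchings the games of step 3 are inserted.

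- The first $n_\delta(\tau)$ games of each side test are inserted in $\hat M$. These initial games are played for all side tests before any test is continued.
- Among the tests then unfinished on each side, the one whose player is farthest from gap $i_k$ in the list is *exceptional*. The others continue in $\hat M$.
- The central and exceptional tests are inserted in $F_k$ as long as fewer than two records of $\Gamma_k$ have been $\alpha$-exposed. Each such round is followed by an unmodified round of $F_k$, which feeds the records of step 2. Once two have been exposed, these tests are inserted in $\hat M$ instead.

**Lemma 3.3.** *Whatever SEARCH returns, if all records of CERTIFY are $\delta$-valid and it approves $\hat M$, then $\hat M$ is optimal.*

*Proof.* Step 1 shows that $C_{\hat M}\le c$. For $x\in Q_k$ and $y\in Q_{k+1}$, inequality (1) gives
$$\tau+2\mu\le\varepsilon(a,b)\le\varepsilon(a,x)_++\varepsilon(x,y)_++\varepsilon(y,b)_+<2\mu+\varepsilon(x,y)_+ .$$
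So $\varepsilon(x,y)>\tau$. By SST, every pair across distinct groups is costly. There are $2c$ odd groups, so $C^*\ge c$. □

**Lemma 3.4.** *Suppose $\mathcal E$ holds and all records of CERTIFY are both $\alpha$-valid and $\delta$-valid. Then CERTIFY approves $\hat M$, and its regret is*
$$O\Big(\sum_{i\in I}\varphi_\alpha(f_i)+\mathbb 1\{C^*>0\}\,\nu\varphi_\delta(\tau)+\sum_{\rho:|\rho|\ge2}\varphi_\delta(m_\rho)\Big).$$

*Proof.* By Lemma 3.1, $c=C^*$, and step 1 ends within $n_\delta(\lambda)$ rounds at zero regret. Assume $c>0$ and fix $k$.

The cuts in $\Gamma_k$ form exactly the run $\rho$ between the $k$-th and $(k+1)$-th odd components. Write $r=|\rho|$. The matching $F_k$ has $\nu+1$ list pairs, of which $r$ are costly. Hence
$$C_{F_k}-C^*\le r-1.\tag{7}$$

*The waits end in time.* Only cuts can be exposed. For a cut $i$, let $z_i=\varepsilon(\pi(i),\pi(i+1))-\tau$. Lemma 3.1(c) gives $m_i\le z_i\le1.1m_i$. Its record is exposed as soon as the radius $w$ is at most $z_i/4$, and exposure implies $z_i\ge2w$. In particular, step 2 ends within $n_\alpha(m_\rho)$ rounds.

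The records of $\Gamma_k$ have equal counts, and none is exposed at the first update. At the update preceding the exposure of $i_k$, the radius exceeded $m_\rho/4$. One update divides it by at most $\sqrt2$. So $z_{i_k}>m_\rho/(2\sqrt2)$, and
$$m:=m_{i_k}\ge m_\rho/4\ge\lambda/4.$$

The central test ends within $n_\delta(m)$ games. At that moment,
$$m\le\hat\varepsilon+w_\delta-\tau\le2(\hat\varepsilon-w_\delta-\tau)=4\mu.$$
Each $x\in Q_k$ satisfies $x\le i_k$, so $\varepsilon(a,x)\le d(a,i_k)\le m/20$. After $n_\delta(m)$ games, its test has $\hat\varepsilon+w_\delta\le3m/20<\mu$. The other side is symmetric. So CERTIFY does not abort.

*Side tests other than exceptional continuations.* Over all $k$, there are at most $2(N-2c)=4\nu$ side tests. Their initial games cost at most $8\nu n_\delta(\tau)$.

If the test $(a,x)$ is then unfinished, we have $\varepsilon(a,x)>-\tau/10$. Also $\varepsilon(a,x)\le d(a,i_k)\le11\eta_0$ by (4). Thus $d(a,x)\le11\eta_0$, and the pair is good.

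Let $j_0$ be the position of the exceptional player on this side. By (4), $d(j_0,i_k)\le33\eta_0$. Hence all players in positions $j_0,\dots,i_k$ are within $55\eta_0<\tau$ of each other.

Any other unfinished $x$ has a position $j$ with $j_0<j<i_k$. Inserting $\{a,x\}$ in $\hat M$ is free. This is clear if the pair is already present. If $a$ or $x$ occupies a hole, a costly pair is removed. Otherwise their partners have positions $i_k-1$ and $j\pm1$, both in $[j_0,i_k]$, so both new pairs are good. The other side is symmetric.

*Step 2, the central test and the exceptional continuations.* Together these take $O(\varphi_\delta(m_\rho))$ rounds.

If $r=1$, a second exposure never occurs, and $F_k$ is optimal by (7). It contains the costly pair $\{a,b\}$, so inserting a good pair containing $a$ or $b$ is free. The regret is zero.

If $r\in\{2,3\}$, each round has regret at most 4.

If $r\ge4$, the rounds based on $\hat M$ have regret at most 2 each. Let $m''$ be the second largest margin in $\rho$. Two records are exposed within $n_\alpha(m'')$ unmodified rounds of $F_k$. So the rounds based on $F_k$ cost at most $2(r+1)n_\alpha(m'')$ in total.

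Set aside one cut of largest margin in $\rho$. At least $r-3$ of the remaining cuts have a neighbour in the run other than that cut, and each of these has $f_i\le m''$. Since $r+1\le5(r-3)$, the last cost is at most $10\sum_{i\in\rho}n_\alpha(f_i)$. Summing over the runs, which are disjoint, completes the proof. □

### 3.3. Wrapping up and minimax optimality

The full algorithm runs SEARCH$(\alpha)$ and then CERTIFY. If $\hat M$ is approved, it is returned. Otherwise the algorithm returns the output of a fresh run of SEARCH$(\delta)$.

**Theorem 3.5.** *Let $0<\delta\le\alpha\le1/2$. Under SST and STI, the algorithm is $\delta$-sound. On a generic instance it stops almost surely, and with probability at least $1-\alpha$,*
$$R=O\Big(H_\alpha+\mathbb 1\{C^*>0\}\,\nu\varphi_\delta(\tau)+\sum_{\rho:|\rho|\ge2}\varphi_\delta(m_\rho)\Big).$$
*For $\alpha=\delta$, this is $O(H_\delta)$, which is at most a constant times the expression in (2).*

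*Proof.* CERTIFY opens at most $4N$ records. So they are all $\beta$-valid with probability at least $1-\beta/4$. By Lemmas 3.3 and 3.1, the error probability is at most $\delta/4+\delta/2$. CERTIFY always terminates, so almost sure stopping follows from Lemma 3.1.

Lemmas 3.2 and 3.4 apply outside an event of probability at most $\alpha/2+\alpha/4+\delta/4\le\alpha$. This gives the regret bound.

If $|\rho|\ge2$, every $i\in\rho$ lies in $I$ and has $f_i\le m_\rho$. So the bound is $O(H_\delta)$ when $\alpha=\delta$. For the comparison with (2), at least $\nu$ gaps have width at most $\tau$. Moreover, $h_i\ge\min(\Delta_{i-1},\Delta_{i+1})$ and $f_i\ge m_i$. □

The gain is polynomial on typical instances.

**Corollary 3.6.** *Let $\tau\le1/4$ and let the $\Delta_i$ be independent and uniform on $[0,2\tau]$. For large $N$, with probability at least $0.9$,*
$$H_\delta=O\big(\kappa N\log N\cdot\varphi_\delta(\tau)\big),$$
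*while each of the two sums in (2) is $\Omega(N^2\varphi_\delta(\tau))$.*

For the dependence on $\delta$, define
$$B=\sum_{\rho:\ |\rho|\ge2,\ m_\rho\le\tau}m_\rho^{-2}.$$
At most $\nu$ runs have two or more cuts. So for fixed $\alpha$ and $\delta\to0$, Theorem 3.5 gives regret $O((B+\nu/\tau^2)\log(1/\delta))$. The term $B$ is necessary for every gap sequence.

**Theorem 3.7.** *Let $\tau\le1/4$ and $\delta\le2^{-16}$. For any $\Delta_1,\dots,\Delta_{N-1}\in[0,1/2]$, there is an instance with these gaps on which every $\delta$-sound algorithm satisfies*
$$\mathbb P\Big(\text{it stops with }R<\frac B{400}\log\frac1\delta\Big)\le\frac13 .$$

The term that does not depend on $\delta$ cannot be dropped either.

**Theorem 3.8.** *Let $\tau,\delta\le1/8$, $N=4k$ and $\xi_1,\dots,\xi_k\in(0,\tau/4]$. There is a family of instances with $C^*=0$ and*
$$\nu\tau^{-2}+\sum_ih_i^{-2}+\sum_{i\in I}f_i^{-2}=\Theta\Big(\sum_j\xi_j^{-2}\Big),$$
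*such that every $\delta$-sound algorithm has $R=\Omega(\sum_j\xi_j^{-2})$ with probability at least $1/15$ on some member of the family.*

## 4. Conclusion and future work

An optimal matching can be learned without paying for the exact ranking or for isolated gaps near the threshold. Most of its optimality certificate can be collected at zero regret.

Three limitations remain. The factor $\kappa$ is inherited from the ranking routine, although it no longer multiplies $\log(1/\delta)$ when $\alpha$ is fixed. Our bounds on the coefficient of $\log(1/\delta)$ differ by an additive $\nu/\tau^2$ when $C^*>0$. Finally, we control regret in probability, and do not optimize its expectation or the number of zero-regret rounds.

## A. Omitted proofs

### A.1. Proof of Corollary 3.6

The margins are independent and uniform on $[0,\tau]$. Independently of them, each gap is a cut with probability $1/2$. For $z\in(0,1]$, a union bound over the two neighbouring gaps gives $\mathbb P(h_i\le z\tau)\le z^2$.

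The expected number of gaps from a cut up to and including the next cut is at most 2 on each side. Hence
$$\mathbb P(i\in I,\ f_i\le z\tau)\le\tfrac12\cdot z\cdot4z=2z^2.$$
With probability at least $1-3/N$, all $h_i$ and $f_i$ therefore exceed $\tau/N$. Integrating the tail bounds shows that $\min\{(\tau/h_i)^2,N^2\}$ has expectation $O(\log N)$. The same holds for the terms involving $f_i$. Markov's inequality gives the bound on $H_\delta$ with probability at least $0.95$ for large $N$.

Conversely, some gap has width at most $10\tau/N$ with probability at least $1-(1-5/N)^{N-1}$, which exceeds $0.99$ for large $N$. With the same probability, some cut has margin at most $10\tau/N$. Each such gap contributes $\Omega(N^2\varphi_\delta(\tau))$ to its sum in (2). □

### A.2. Proof of Theorem 3.7

We use the standard change of measure (Kaufmann et al., 2016). The Bernoulli divergence satisfies $\mathrm{kl}(x,y)\le\frac{16}3(x-y)^2$ for $y\in[1/4,3/4]$, and $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$.

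For $a<b$, set $\varepsilon(a,b)=\max_{a\le i<b}\Delta_i$. This instance satisfies SST and STI. Assume $B>0$, and fix a run $\rho$ counted in $B$. Let $O,O'$ be its two odd components, and let $E_\rho\neq\emptyset$ be the union of the even components between them.

Define an alternative instance with the same order. Set $d'(a,b)=\min\{d(a,b),\tau\}$ if $\{a,b\}$ is contained in $O\cup E_\rho$ or in $E_\rho\cup O'$. Set $d'=d$ otherwise.

*The alternative is valid.* Both sets are intervals, so SST is preserved. For STI, let $a<x<b$. By symmetry, assume $d(a,b)=d(a,x)$. If the pair $(a,x)$ is unaltered, then $d'(a,b)\le d'(a,x)$.

Otherwise, $d'(a,x)=\tau$ and $d(a,b)\le\tau+m_\rho\le2\tau$. If $d(x,b)>\tau$, then $d'(x,b)\ge\tau$ and STI holds. If not, $x$ and $b$ share a component. Then $a$ and $b$ lie together in one of the two intervals, so $d'(a,b)\le\tau$.

*Altered pairs force regret.* Each odd component has a player paired outside it. So the regret of any matching in the original instance is at least half the number of players of even components who are paired outside their component.

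Every altered pair contains such a player, from $E_\rho$. Let $T_\rho$ count the games on altered pairs. The sets $E_\rho$ are disjoint, so
$$\sum_\rho T_\rho\le2R.$$
In particular, a matching that is optimal for $d$ contains no altered pair, and still costs $C^*$ under $d'$. Under $d'$, the set $O\cup E_\rho\cup O'$ is a single even component, so the optimal cost is $C^*-1$. No matching is optimal for both instances.

*Change of measure.* Let $G$ be the event of stopping with a matching that is optimal for $d$. It has probability at most $\delta$ under the alternative. Put $t_\rho=\log(1/\delta)/(100m_\rho^2)$.

Halt the algorithm just before any round that would make $T_\rho>t_\rho$. Up to any finite horizon, the divergence between the two laws is at most $6m_\rho^2t_\rho$. Apply data processing and let the horizon grow. This gives
$$\mathbb P(G,\ T_\rho\le t_\rho)\le\frac{6m_\rho^2t_\rho+\log2}{\log(1/\delta)}\le\frac18.$$

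Let $S=\sum_\rho t_\rho$ and $Z=\sum_\rho t_\rho\mathbb 1\{G,\ T_\rho\le t_\rho\}$, so that $\mathbb EZ\le S/8$. If $G$ holds and $R<S/4$, then $\sum_\rho T_\rho<S/2$, which forces $Z>S/2$. By Markov's inequality, this has probability at most $1/4$. Stopping outside $G$ has probability at most $\delta$. Finally, $S/4=B\log(1/\delta)/400$. □

### A.3. Proof of Theorem 3.8

The construction adapts Instances B and C of El Ferchichi et al. Place the players on a line and cap all distances at $2\tau$; SST and STI hold. Group $j$ has four players, with gaps $\tau-\xi_j$, $2\xi_j$, $\tau-\xi_j$. Successive groups are $2\tau$ apart.

Then $C^*=0$ and $\nu=2k$. The two outer gaps of group $j$ have $h_i=2\xi_j$. All other $h_i$, and all $f_i$, are at least $\tau/2$. This gives the claimed order of the sum.

Exchange the identities of the two middle players in each group independently with probability $1/2$. The unique costless pairing of a group depends on its exchange. A group paired in any other way has at least two players in costly pairs. So the regret of a round is at least the number of wrongly paired groups.

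Fix all exchanges except that of group $j$, and let $\mathbb P,\mathbb Q$ be the two resulting laws. They differ only on pairs inside the group, by at most $4\xi_j$. At most two such games occur per round, so each round contributes divergence at most $171\xi_j^2$.

Let $t\le t_j:=\lceil1/(1400\xi_j^2)\rceil$. By Pinsker's inequality, the two laws of the history up to the choice of round $t$ are within $1/4$ in total variation. The optimal matchings differ, so soundness implies that the algorithm has already stopped with probability at most $1/4+2\delta$.

Let $W$ and $W'$ be the events that round $t$ is played and group $j$ is wrongly paired for $\mathbb P$ and for $\mathbb Q$, respectively. If round $t$ is played, one of them occurs. Hence
$$\mathbb P(W)+\mathbb Q(W')\ge\mathbb P(W\cup W')-\tfrac14\ge\tfrac12-2\delta\ge\tfrac14.$$

Let $Z$ count the pairs $(j,t)$ with $t\le t_j$ for which round $t$ is played and group $j$ is wrongly paired. Put $S=\sum_jt_j$. Then $Z\le\min\{R,S\}$, and averaging over the exchanges gives $\mathbb EZ\ge S/8$. It follows that $Z\ge S/16$ with probability at least $1/15$. The same holds for at least one fixed choice of the exchanges. □
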